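# On the Exact Power of Dynamic-Programming-Based Barrier Certificates: A Time-Pooling Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finite-horizon barrier certificates of Chen, Li and Yin bound the failure probability of a stochastic system using one time-independent function and an affine drift condition with two parameters. We determine the best bound they can give when the function ranges over all Borel functions and both parameters are free. Let $n$ runs of the system share $nT$ time steps, where $T$ is the horizon, and let an adversary decide when to abort each run. Let $p_n$ be the supremum of the $q$ for which the adversary can make the number of failures stochastically dominate the binomial law $\mathrm{Bin}(n,q)$. Then $p_1$ is the true failure probability, and we prove that the best certified bound is exactly $\lim_n p_n$. For safety, a number of runs polynomial in $T$ and $1/\epsilon$ approximates the limit within $\epsilon$, for every system. For reach-avoid specifications, the identity holds with a corresponding time budget, provided that certificates may take the value $-\infty$. We also show that the relaxed parameter range of these certificates does not improve the optimal bound.

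## I. Introduction

The probability that a stochastic system violates a specification within $T$ steps can be computed by dynamic programming (DP) [2]. This is rarely affordable on a continuous state space. Barrier certificates replace the $T+1$ value functions by one function that satisfies a drift inequality [3]–[6].

Chen, Li and Yin [1] derived such certificates directly from the DP recursion. Their conditions admit every drift $v\mapsto v/\alpha+\beta$ with $\alpha>0$ and $\beta\in\mathbb R$. They unify the martingale-based and switched-system-based safety certificates, and they extend to reach-avoid specifications.

A certified bound can still be far from the true probability. Some of the loss is due to the template and to the choice of $\alpha$. We ask about the loss that remains: *when the function and both parameters are chosen optimally, which property of the system do these certificates measure?*

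**Our Contributions:** They measure failure when time can be transferred between runs.

- We prove an exact converse theorem (Theorem 2). The optimal bound $J$ over Borel certificates is both the supremum and the limit of the pooled failure rates $p_n$, whose first term is the DP value. Thus any failure to certify a bound below $J$ is witnessed by a strategy on finitely many runs. No regularity of the dynamics is assumed. For reach-avoid, we allow the value $-\infty$.
- For safety, polynomially many runs in $T$ and $1/\epsilon$ give accuracy $\epsilon$, whatever the system. An example shows that linearly many in $T$ can be necessary.
- Restricting to $\beta\ge0$ and $\alpha\beta-\alpha+1\ge0$ does not change $J$ (Theorem 1). The relaxation in [1] can help for a fixed $\alpha$, but the gain disappears once $\alpha$ is optimized.

**Related Works:** The link between certificates and DP also appears in [4], [7], and the conditions of [1] are developed further in [8]. Converse theorems are known for infinite horizons [10], [11]. For finite horizons, conservatism is reduced by letting the certificate depend on time [9], and completeness for uniformly elliptic diffusions is obtained by relaxing the PDE for the safety probability [12]. These converse results show that a class of certificates recovers the true probability. The class of [1] does not, and we know of no earlier result identifying what it recovers instead.

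Our closest mathematical precedent is the theorem of Aubrun and Nechita [13], extended by Fritz [14]. Strict inequalities between all exponential moments of two bounded laws, including the limiting cases, imply stochastic dominance of long i.i.d. sums. These results need one law that wins for every exponent. Here the winning law depends on the exponent, and a time budget must be met almost surely, so we construct an adaptive strategy.

We borrow the truncated Gaussian auxiliary variable from Mu, Pomatto, Strack and Tamuz [15], and the pricing of time from the drift-plus-penalty method [18]. For expected rewards, the link between shared budgets and Lagrangian relaxation is well known [16], [17]. It corresponds to the case $\alpha=1$.

Sections II and III give the definitions and the problem. Section IV reduces certificates to optimal stopping, and Section V proves the converse theorem. Section VI presents two examples, and Section VII concludes.

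## II. Preliminary

**Notations:** For integer random variables, $Z\succeq Z'$ means $\Pr(Z\ge k)\ge\Pr(Z'\ge k)$ for all $k$. Equivalently, they can be coupled so that $Z\ge Z'$. For an increasing affine map $\phi$, we write $\phi^k$, $k\in\mathbb Z$, for its iterates.

We use Hoeffding's bounds for $B\sim\mathrm{Bin}(n,q)$. Namely, $\log\mathbb Ee^{m(B-nq)}\le nm^2/8$, and each of the events $B\ge n(q+t)$ and $B\le n(q-t)$ has probability at most $e^{-2nt^2}$ for $t>0$.

### A. Systems and Specifications

The system is a Markov chain $(x_t)$ with kernel $\mathsf K$ on a Borel space $X$, and $\mathsf Kv(x)=\int v(x')\,\mathsf K(dx'\mid x)$. Fix a horizon $T\ge1$ and Borel sets $G\subseteq S\subseteq X$. Put $U=X\setminus S$.

Let $D=S$ for safety and $D=S\setminus G$ for reach-avoid. Let $\tau$ be the first time that $x_t\notin D$. Safety fails if $\tau\le T$. Reach-avoid fails unless $\tau\le T$ and $x_\tau\in G$.

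The initial set $X_0$ is a nonempty subset of $D$. We write $p$ for the supremum over $X_0$ of the failure probability.

### B. DP-Based Barrier Certificates

For $\alpha>0$ and $\beta\in\mathbb R$, put
$$\lambda=1/\alpha,\qquad \phi(u)=\lambda u+\beta,\qquad \gamma=\alpha\beta-\alpha+1=\alpha(\phi(1)-1).$$
The bound $v\alpha^{-T}+\beta\sum_{i<T}\alpha^{-i}$ of [1] is $\phi^T(v)$.

**Definition 1** ([1]). A Borel function $v:X\to\mathbb R$ is a *DP-based safety barrier certificate* (DSBC) with map $\phi$ if
$$v\ge\mathbf 1_U,\qquad \mathsf Kv\le\phi(v)\text{ on }D,\qquad \phi^T(v)\ge1\text{ on }U.$$
Its *bound* is $\sup_{X_0}\phi^T(v)$.

A Borel function $v:X\to[-\infty,\infty)$ is a *reach-avoid barrier certificate* (RABC) with map $\phi$ if
$$v\le\mathbf 1_G,\qquad \mathsf Kv\ge\phi(v)\text{ on }D,\qquad \phi^T(v)\le\mathbf 1_G\text{ on }G\cup U.$$
Its *bound* is $\sup_{X_0}(1-\phi^T(v))$.

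Allowing $-\infty$ is our only change to [1]. Without it, a single unreachable absorbing state in $D$ would exclude every RABC with $\alpha\ge1$ and $\beta>0$. Soundness is preserved, by the case $n=1$ of Lemma 3 below.

**Lemma 1** ([1, Theorem 2]). *If $v$ is a DSBC, then $\Pr_x(\tau\le T)\le\phi^T(v(x))$ for all $x\in X$.*

## III. Problem Formulation

For either specification, let $J$ be the infimum of the bounds of all certificates, over all $\alpha>0$ and $\beta\in\mathbb R$. A constant function with $\phi=\mathrm{id}$ shows that $J\le1$.

**Problem 1.** Characterize $J$ in terms of the behavior of the system alone.

Our answer uses the following experiment. A *plan* consists of an initial state in $X_0$ and a bounded stopping time $\sigma$ at which to abort. The run ends at time $\rho=\min(\sigma,\tau)$. It produces a *failure indicator* $\xi\in\{0,1\}$ and a *time credit* $Y\in\mathbb Z$.

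- **Safety:** $\xi=1$ if and only if $\tau\le\sigma$, and $Y=T-\rho$.
- **Reach-avoid:** $\xi=0$ if and only if $\tau\le\sigma$ and $x_\tau\in G$. The credit is $Y=\sigma-T$ if $\sigma<\tau$, and $Y=\tau$ otherwise.

**Definition 2.** A *scheduler* performs $n$ fresh runs in succession. It selects each plan from a finite list, using earlier outcomes and private randomness. It must ensure that $\sum_{i=1}^nY_i\ge0$ almost surely. With $F=\sum_{i=1}^n\xi_i$, the *pooled failure rate* is
$$p_n=\sup\{q\in[0,1]:\ \text{some scheduler has }F\succeq\mathrm{Bin}(n,q)\}.$$

For safety, the constraint says that the runs last at most $nT$ steps in total. For reach-avoid, the adversary gains by withholding time, so it must grant at least $nT$ steps. In that count, a run that has left $D$ idles for $T$ further steps.

If $Y\ge0$ and $\xi=1$, the run violates the original specification. The plans with $\sigma=T$ record exactly these violations. Hence
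$$p=p_1\le p_n. \tag{1}$$

## IV. Revisiting DP-Based Certificates from an Optimal Stopping Perspective

Call $\phi$ *regular* if $\beta\ge0$ and $\gamma\ge0$, that is, if $\phi(0)\ge0$ and $\phi(1)\ge1$. A DSBC with a regular map and a bound below $1$ already satisfies the earlier conditions reviewed in [1, Section IV]. We first show that regular maps suffice.

**Theorem 1.** *For every DSBC or RABC with bound below $1$, there is one with a regular map whose bound is no larger. For a DSBC $v$ with $\alpha\ge1$, the new certificate can be taken to be an affine function of $v$.*

*Proof.* For safety there are three non-regular cases.

*Case 1: $\beta\ge0$ and $\gamma<0$.* Then $v\ge M:=\phi^{-T}(1)>1$ on $U$. Put
$$v'=v/M,\qquad \beta'=\beta/M,\qquad \psi(u)=(1-\beta')u+\beta'.$$
Since $\lambda<1-\beta\le1-\beta'$ and $v'\ge0$, the function $v'$ is a DSBC with the regular map $\psi$. Moreover,
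$$1-\phi^T(v)=\lambda^TM(1-v'),\qquad 1-\psi^T(v')=(1-\beta')^T(1-v').$$
Let $a_k=\phi^k(0)$. For $0\le k\le T$ we have $\lambda^kM+a_k=\phi^k(M)\ge1$, with equality at $k=T$. Therefore
$$1-a_{k+1}=1-a_k-\beta\lambda^k\le(1-\beta')(1-a_k).$$
This gives $\lambda^TM=1-a_T\le(1-\beta')^T$. Since $v'<1$ on $X_0$, the new bound is no larger.

*Case 2: $\beta<0$ and $\gamma\le0$.* Let $w=\phi^T(v)$. Then $w\ge\mathbf 1_U$ by Lemma 1, and $\mathsf Kw\le\phi(w)$ on $D$. Since $\phi(u)\le u$ on $[0,1]$, the function $\min(w,1)$ is a DSBC with the identity map. If $\alpha\ge1$, then $\phi(u)\le u$ for all $u\ge0$, and $w$ itself works.

*Case 3: $\beta<0$ and $\gamma>0$.* Then $\lambda>1$, and $\phi$ has a fixed point $c\in(0,1)$. The function $v$ is a DSBC for every horizon. Lemma 1 gives $c+\lambda^k(v-c)\ge0$ for all $k$, so $v\ge c$. Hence $(v-c)/(1-c)$ is a DSBC with map $u\mapsto\lambda u$. It certifies $(\phi^T(v)-c)/(1-c)$, which is at most $\phi^T(v)$ on $X_0$.

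Now let $v$ be a RABC. Since $v\le0$ on $X_0$ and the bound is below $1$, we have $\beta>0$. Suppose $\gamma<0$, and put $\psi(u)=(1-\beta)u+\beta$. Then $\psi\le\phi$ on $(-\infty,0]$ and $\psi\ge\phi$ on $[0,\infty)$. Define
$$w_k=\psi^k(\phi^{T-k}(v)),\qquad w=\max_{0\le k\le T}w_k.$$
On $G$ we have $w\le1$, and on $D$ we have $w\le\psi^T(0)$. On $U$, all of $v,\phi(v),\dots,\phi^T(v)$ are nonpositive, so $w\le0$.

On $D$, the drift condition gives $\mathsf Kw_{k+1}\ge\psi(w_k)$ for $k<T$, and also $\mathsf Kw_T\ge\psi^T(\phi(v))\ge\psi(w_T)$. Thus $\mathsf Kw\ge\psi(w)$, and $\psi^{-T}(w)$ is a RABC with the regular map $\psi$. Its bound is no larger because $w\ge w_0=\phi^T(v)$. ∎

In particular, a polynomial DSBC with $\alpha\ge1$ is matched by a classical certificate of the same degree, at a possibly different $\alpha$.

For a regular map, the best certificate is a Snell envelope. This yields one formula for both specifications.

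**Lemma 2.** $\displaystyle J=\inf_{\phi\text{ regular}}\ \sup_{\text{plans}}\ \mathbb E\,\phi^Y(\xi).$

*Proof.* Let $z_0$ be a bounded Borel function and $\theta$ an increasing affine map. Consider the inequalities
$$z\ge z_0\text{ on }X,\qquad z\ge\theta(\mathsf Kz)\text{ on }D. \tag{2}$$
Set $z_{k+1}=\max(z_0,\theta(\mathsf Kz_k))$ on $D$ and $z_{k+1}=z_0$ elsewhere. The map $\theta$ commutes with expectations and maxima, so backward induction gives
$$z_k(x)=\max_{\sigma\le k}\mathbb E_x\,\theta^\rho(z_0(x_\rho)).$$
Every solution of (2) dominates each $z_k$. By monotone convergence, $\sup_kz_k$ is a solution, and hence the least one.

Fix a regular $\phi$. For safety, the DSBC conditions are (2) with $z=v$, $z_0=\mathbf 1_U$ and $\theta=\phi^{-1}$. The least solution is at most $1$, and its bound is $\sup\mathbb E\phi^{T-\rho}(\xi)$.

For reach-avoid, put $\theta(u)=1-\phi^{-1}(1-u)$. The correspondence $\phi\mapsto\theta$ is an involution of the regular maps. The RABC conditions are (2) with
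$$z=1-\phi^T(v),\qquad z_0=\mathbf 1_U+\theta^{-T}(1)\mathbf 1_D.$$
Here $\theta^\rho(z_0(x_\rho))=\theta^Y(\xi)$.

In both cases, Theorem 1 completes the proof. ∎

**Lemma 3.** *For all $n$, we have $p_n\le J$.*

*Proof.* Let $\phi$ be regular, let $\delta=\sup\mathbb E\phi^Y(\xi)$, and take a scheduler with $F\succeq\mathrm{Bin}(n,q)$. We show that $q\le\delta$, and may assume $\delta<1$.

If $\lambda=1$, then $nq\le\mathbb EF\le\mathbb E\sum_i(\xi_i+\beta Y_i)\le n\delta$.

Otherwise $\phi$ has a fixed point $c$, and $\phi^Y(\xi)=c+(\xi-c)\lambda^Y$. If $\lambda>1$, then $c\le0$, and $\prod_i(\xi_i-c)$ is a nondecreasing function of $F$. Dominance, the time budget and successive conditioning give
$$(q-c)^n\le\mathbb E\prod_i(\xi_i-c)\le\mathbb E\prod_i(\xi_i-c)\lambda^{Y_i}\le(\delta-c)^n.$$
If $\lambda<1$, then $c\ge1$, and in the same way
$$(c-q)^n\ge\mathbb E\prod_i(c-\xi_i)\ge\mathbb E\prod_i(c-\xi_i)\lambda^{Y_i}\ge(c-\delta)^n.$$
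So $q\le\delta$ in all cases, and Lemma 2 applies. ∎

**Remark 1.** The proof gives each parameter range a meaning. Certificates with $\alpha<1$ control the upper tail of $F$, those with $\alpha=1$ control its mean, and those with $\alpha>1$ control its lower tail.

## V. A Converse Theorem for DP-Based Certificates

Lemma 3 says that every certificate is an obstruction to schedulers. Our main result is that, for many runs, there are no other obstructions.

**Theorem 2.** *For both specifications, with certificates as in Definition 1,*
$$p=p_1\le p_n\le J\quad\text{for all }n,\qquad\text{and}\qquad\lim_{n\to\infty}p_n=J.$$
*For safety, there is an absolute constant $C$ such that $J-p_n\le\epsilon$ whenever $0<\epsilon<1$ and $n\ge(2T/\epsilon)^C$.*

Throughout this section, fix $0<\epsilon\le1/20$ and write $q_i=J-i\epsilon$. We show that $p_n\ge q_8$ for large $n$, so we may assume $q_8>0$.

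### A. Plans of Bounded Length

Put
$$\mathcal C=[-1/\epsilon,0]\cup[1+\epsilon,1/\epsilon],\qquad \bar s=\log(2/\epsilon^2).$$
For $c\in\mathcal C$, let $\varsigma=1$ if $c\le0$ and $\varsigma=-1$ otherwise. Let $h=|\xi-c|$, so that $h\le2/\epsilon$. When $c>1$, the two possible values of $h$ have ratio at most $2/\epsilon$.

For $s\ge0$, define the *value* of a plan at $(c,s)$ as
$$c+\varsigma\,\mathbb E[he^{\varsigma sY}].$$
This is $\mathbb E\phi^Y(\xi)$ for the regular map $\phi(u)=c+(u-c)e^{\varsigma s}$. By Lemma 2, some plan has value greater than $q_1$ at each $(c,s)$.

**Lemma 4.** *There is an integer $L\ge T$ such that, for every $c\in\mathcal C$ and $s\in[0,\bar s]$, some plan with $|Y|\le L$ has value at least $q_4$. If $s=\bar s$, the plan can also be chosen with $Y\ge0$. For safety, one may take $L=\lceil4T\bar s/\epsilon^2\rceil$.*

*Proof.* We first obtain value at least $q_3$ with $|Y|\le L$. The value of a fixed plan is continuous on the compact set $\mathcal C\times[0,\bar s]$. Finitely many plans therefore suffice, which settles this step for reach-avoid.

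For safety, let $\kappa=\epsilon^2/(4T)$, so that $e^{\kappa L}\ge2/\epsilon^2$. Take a plan with value greater than $q_1$ at $(c,s+\kappa)$, and replace $\sigma$ by $\min(\sigma,T+L)$. The new outcome $(h',Y')$ equals $(h,Y)$ when $Y\ge-L$, and otherwise $Y'=-L$. Treating these two events separately and using $Y\le T$, we get the pointwise inequalities
$$h'e^{sY'}\ge e^{-\kappa T}he^{(s+\kappa)Y}-\epsilon\quad(c\le0),$$
$$h'e^{-sY'}\le e^{\kappa T}he^{-(s+\kappa)Y}\quad(c>1).$$
Since $|q_1-c|\le2/\epsilon$ and $|e^{\pm\kappa T}-1|\le\epsilon^2/2$, the new value at $(c,s)$ is at least $q_3$.

Now let $s=\bar s$. Replace $\sigma$ by $\min(\sigma,T)$ for safety, and by $\max(\sigma,T)$ for reach-avoid. The outcome changes only on $\{Y<0\}$, where the new credit $Y'$ lies in $[0,T]$.

If $c\le0$, this event contributed at most $(2/\epsilon)e^{-\bar s}=\epsilon$ to the value. If $c>1$, then $h'e^{-\bar sY'}\le he^{\bar s}\le he^{-\bar sY}$ on this event, so the value does not decrease. ∎

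### B. Meeting the Time Budget

For a fixed $c$, we treat $s$ as a price of time and lower it as credit accumulates. Put
$$\bar\chi=\bar sL+\bar s^2L^2/\epsilon^2,\qquad N=\lceil4\bar\chi/\epsilon^2\rceil.$$

**Lemma 5.** *For every $c\in\mathcal C$ and $n\ge N$, some scheduler for $n$ runs satisfies*
$$\varsigma\,\mathbb E\prod_{i=1}^n|\xi_i-c|\ \ge\ \varsigma\,|q_5-c|^n.$$
*In particular, the scheduler for $c=0$ has $\Pr(F=n)\ge q_5^n$.*

*Proof.* Define $\chi:\mathbb R\to\mathbb R$ by $\chi(0)=0$ and
$$\chi'(b)=\max\Big\{0,\ \bar s-\frac{\epsilon^2}{2L^2}\max(b-L,0)\Big\}.$$
Then $0\le\chi\le\bar\chi$ on $[0,\infty)$. For $|y|\le L$,
$$\chi(b+y)\ge\chi(b)+\chi'(b)y-\epsilon^2/4.$$

When the accumulated credit is $b$, the scheduler uses the plan of Lemma 4 for $s=\chi'(b)$. If $b\le L$, this plan has $Y\ge0$. Otherwise it has $Y\ge-L$. The accumulated credit thus never becomes negative.

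The numbers $|q_4-c|$ and $|q_5-c|$ differ by $\epsilon$ and are at most $2/\epsilon$. Hence $\varsigma\log(|q_4-c|/|q_5-c|)\ge\epsilon^2/2$. It follows that
$$\mathbb E[he^{\chi(b+Y)}]\ge e^{\chi(b)+\epsilon^2/4}|q_5-c|\quad(c\le0),$$
$$\mathbb E[he^{-\chi(b+Y)}]\le e^{-\chi(b)-\epsilon^2/4}|q_5-c|\quad(c>1).$$
Iterate these inequalities from $b=0$. The final value of $\chi$ is at most $\bar\chi\le n\epsilon^2/4$, which gives the claim. ∎

Call a scheduler for $N$ runs a *block*, and identify it with its number of failures $Z$. Define
$$\Lambda_m(Z)=m^{-1}\log\mathbb Ee^{mZ},\qquad \Lambda_0(Z)=\mathbb EZ.$$
By Jensen's inequality, $\Lambda_m(Z)$ is nondecreasing in $m$. Let $B'\sim\mathrm{Bin}(N,q_6)$.

**Lemma 6.** *There are blocks $Z_m$, $m\in\mathbb R$, with $\Lambda_m(Z_m)\ge\Lambda_m(B')$. One block $Z_+$ serves all $m\ge\log(1/\epsilon)$, and one block $Z_-$ serves all $m\le\log\epsilon$. They satisfy*
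$$\Pr(Z_+=N)\ge q_6^N,\qquad \Pr(Z_-=0)\le(1-q_6)^N.$$

*Proof.* If $2\epsilon\le|m|\le\log(1/\epsilon)$, then $c=1/(1-e^m)$ lies in $\mathcal C$ and $|\xi-c|=|c|e^{m\xi}$. Lemma 5 gives a block with
$$\Lambda_m(Z)\ge\Lambda_m(\mathrm{Bin}(N,q_5)). \tag{3}$$

For $|m|<2\epsilon$, use the block for $-2\epsilon$. Monotonicity, (3) and Hoeffding's bound give
$$\Lambda_m(Z)\ge N(q_5-\epsilon/4)\ge N(q_6+\epsilon/4)\ge\Lambda_m(B').$$

Let $Z_+$ be the block for $c=0$. If $e^m\ge1/\epsilon$, then
$$\mathbb Ee^{mZ_+}\ge(q_5e^m)^N\ge(q_6e^m+1)^N\ge\mathbb Ee^{mB'}.$$

Let $Z_-$ be the block in (3) for $e^m=\epsilon$. If $e^m\le\epsilon$, then
$$\Pr(Z_-=0)\le\mathbb Ee^{mZ_-}\le\mathbb E\epsilon^{Z_-}\le(1-q_6)^N\le\mathbb Ee^{mB'}.\qquad∎$$

### C. Combining the Blocks

Each block wins for its own exponent, whereas dominance requires one scheduler that wins at every level. We let an auxiliary variable $A$ select the block. Its law is locally close to an exponential, with an exponent that varies slowly.

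Put
$$\eta=\epsilon/4,\quad Q=\lceil N/\eta\rceil,\quad R=\lceil NQ/\eta\rceil,\quad H=2Q+\lceil R\log(N\epsilon^{-N})\rceil.$$
Let $A$ have law $\nu(a)\propto e^{-a^2/(2R)}$ on the integers $|a|\le H$. Draw $I$ independently and uniformly from $\{1,\dots,Q\}$. Run the block with index $(A+I)/R$, and let $Z$ be its number of failures.

**Lemma 7.** *If $B\sim\mathrm{Bin}(N,q_7)$ is independent of $A$, then $A+Z\succeq A+B$.*

*Proof.* Subtracting $\Pr(A\ge\ell)$ from both tail probabilities, we must show for each integer $\ell$ that
$$\sum_{t=1}^N\nu(\ell-t)\Pr(Z\ge t\mid A=\ell-t)\ \ge\ \sum_{t=1}^N\nu(\ell-t)\Pr(B\ge t). \tag{4}$$
For a variable $W$ with values in $\{0,\dots,N\}$, define
$$g_W(m)=\sum_{t=1}^Ne^{mt}\Pr(W\ge t),\qquad \bar g_W(m)=\sum_{t=1}^Ne^{mt}\Pr(W<t).$$
We have $g_W(m)=(\mathbb Ee^{mW}-1)/(1-e^{-m})$ for $m\ne0$, and $g_W(0)=\mathbb EW$. So $g_W(m)$ increases with $\Lambda_m(W)$. The sum $g_W+\bar g_W$ does not depend on $W$.

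Changing $m$ by at most $\eta/N$ changes each function by a factor between $e^{-\eta}$ and $e^\eta$. For $|m'-m|\le\eta/N$, Lemma 6 therefore gives
$$g_{Z_{m'}}(m)\ge e^{-2\eta}g_{B'}(m),\qquad \bar g_{Z_{m'}}(m)\le e^{2\eta}\bar g_{B'}(m). \tag{5}$$
We also have
$$g_B(m)\le(1-\epsilon)g_{B'}(m)\ \ (m\ge0),\qquad \bar g_{B'}(m)\le(1-\epsilon)\bar g_B(m)\ \ (m\le0). \tag{6}$$
For the first inequality, obtain $B$ by keeping each unit of $B'$ with probability $q_7/q_6\le1-\epsilon$. The function $\Gamma(k)=\sum_{t=1}^ke^{mt}$ is convex and vanishes at $0$. Hence $\Gamma(B)\le(B/B')\Gamma(B')$ when $B'>0$, and we take expectations. The second inequality follows in the same way, by obtaining $N-B'$ from $N-B$.

Now let $m=\ell/R$. For a given $t$, the integer $k=\ell-t+I$ is uniform on $Q$ values. As $t$ ranges over $1,\dots,N$, at least $Q-N$ values occur for every $t$, and at most $Q+N$ occur for some $t$. All of them satisfy $|k/R-m|\le\eta/N$. Furthermore, if $N-H\le\ell\le H$, then
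$$e^{-\eta}\nu(\ell)e^{mt}\le\nu(\ell-t)\le\nu(\ell)e^{mt}. \tag{7}$$

*Case 1: $0\le\ell\le H$.* Keep only the values of $k$ that occur for every $t$. By (5)–(7), the left side of (4) is at least
$$(1-\eta)e^{-3\eta}\nu(\ell)g_{B'}(m)\ge\nu(\ell)g_B(m).$$
By (7), this is at least the right side.

*Case 2: $N-H\le\ell<0$.* Pass to complementary events, and include every value of $k$ that occurs for some $t$. Then
$$\sum_t\nu(\ell-t)\Pr(Z<t\mid A=\ell-t)\le(1+\eta)e^{2\eta}\nu(\ell)\bar g_{B'}(m)\le e^{-\eta}\nu(\ell)\bar g_B(m).$$
By (7), this is at most $\sum_t\nu(\ell-t)\Pr(B<t)$, which proves (4).

*Case 3: $\ell>H$.* By the choice of $H$, every block in (4) is $Z_+$, and $\nu(\ell-t)\le(\epsilon^N/N)\nu(\ell-N)$ for $t<N$. At $t=N$, the probability on the left exceeds that on the right by at least $q_6^N-q_7^N\ge\epsilon^N$. This term outweighs all the others.

*Case 4: $\ell<N-H$.* Every block is $Z_-$, and $\nu(\ell-t)\le(\epsilon^N/N)\nu(\ell-1)$ for $t>1$. At $t=1$, the excess is at least $(1-q_7)^N-(1-q_6)^N\ge\epsilon^N$. Again (4) holds. ∎

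### D. Proof of Theorem 2

In view of (1) and Lemma 3, it remains to construct a scheduler with $F\succeq\mathrm{Bin}(n,q_8)$.

By Lemma 7, we can couple $(A,Z)$ with a pair $(A',B)$ so that $A+Z\ge A'+B$. Here $A'\sim\nu$ and $B\sim\mathrm{Bin}(N,q_7)$ are independent of each other.

For $n\ge N$, write $n=rN+N'$ with $N\le N'<2N$. The scheduler draws $A_0\sim\nu$. In round $i=1,\dots,r$, it selects a block using $A_{i-1}$ and observes the number of failures $Z^{(i)}$. It then draws $(A_i,B_i)$ from the conditional law of $(A',B)$ given $(A,Z)=(A_{i-1},Z^{(i)})$.

Round $i$ depends on the past only through $A_{i-1}$. By induction, $A_i,B_1,\dots,B_i$ are independent and $A_i\sim\nu$. Summing the coupling inequalities gives
$$\sum_{i=1}^rZ^{(i)}\ge\sum_{i=1}^rB_i-(H-A_r).$$

For the last $N'$ runs, use the scheduler of Lemma 5 with $c=0$, and let $Z'$ be its number of failures. Put $\Delta=(H-A_r)+(N'-Z')$. Adding an independent $\mathrm{Bin}(N',q_7)$ variable to $\sum_iB_i$, we obtain $\Sigma\sim\mathrm{Bin}(n,q_7)$, independent of $\Delta$, such that
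$$F\ge\Sigma-\Delta,\qquad 0\le\Delta\le d:=2H+2N,\qquad \Pr(\Delta=0)\ge\pi:=\frac{e^{-H^2}\epsilon^{2N}}{2H+1}.$$

We now absorb the bounded loss $\Delta$. Let $\Sigma'\sim\mathrm{Bin}(n,q_8)$, $k_0=\lceil n(q_7+q_8)/2\rceil$ and $\omega=e^{-n\epsilon^2/2}$. Take $n$ so large that
$$2\omega\le\pi,\qquad 2\omega(1+n/\epsilon)^d\le1. \tag{8}$$
Hoeffding's bound gives $\Pr(\Sigma<k_0)\le\omega$ and $\Pr(\Sigma'\ge k_0)\le\omega$. The likelihood ratio of $\Sigma$ to $\Sigma'$ is increasing. Hence both
$$\frac{\Pr(\Sigma\ge k)}{\Pr(\Sigma'\ge k)}\qquad\text{and}\qquad\frac{\Pr(\Sigma<k)}{\Pr(\Sigma'<k)}$$
are nondecreasing on $1\le k\le n$.

For $k_0\le k\le n$, it follows that
$$\Pr(F\ge k)\ge\pi\Pr(\Sigma\ge k)\ge\frac{\pi}{2\omega}\Pr(\Sigma'\ge k)\ge\Pr(\Sigma'\ge k).$$
For $1\le k<k_0$, use $\Pr(\Sigma=j)\le(n/\epsilon)\Pr(\Sigma=j-1)$ for $j\ge1$. This gives
$$\Pr(F<k)\le\Pr(\Sigma<k+d)\le(1+n/\epsilon)^d\Pr(\Sigma<k)\le2\omega(1+n/\epsilon)^d\Pr(\Sigma'<k).$$
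By (8), the last expression is at most $\Pr(\Sigma'<k)$.

Thus $F\succeq\Sigma'$, so $p_n\ge J-8\epsilon$ for all large $n$. Since $\epsilon$ was arbitrary, $p_n\to J$.

Finally, $N,Q,R,H,d$ and $\log(1/\pi)$ are bounded by fixed polynomials in $L$ and $1/\epsilon$. So (8) holds for all $n$ beyond such a polynomial. For safety, $L=\lceil4T\bar s/\epsilon^2\rceil$, and rescaling $\epsilon$ gives the stated rate. ∎

## VI. Case Study

We illustrate the results with two safety examples, both with $T\ge2$.

**Example 1 (a rare early failure).** From the single initial state, the system becomes unsafe in one step with probability $p\in(0,1)$. Otherwise it follows a deterministic path and becomes unsafe at time $T+1$.

Take $n=T$ runs, and let each continue until it fails or the budget of $T^2$ steps is spent. Since $(T-1)(T+1)=T^2-1$, the first $T-1$ runs always fail. All $T$ fail exactly when at least one fails early. Lemma 3 gives
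$$J\ge p_T\ge\big(1-(1-p)^T\big)^{1/T}. \tag{9}$$
For $T=50$ and $p=10^{-6}$, no DSBC proves a bound below $0.82$, whatever its template and parameters.

This loss is essentially the worst possible. For any system with $0<(T-1)p\le1$, apply Lemma 2 with $\phi(u)=\lambda u$ and $\lambda=((T-1)p)^{-1/T}$. It gives
$$J\le p\lambda^{T-1}+\lambda^{-1}\le\frac{T}{T-1}(Tp)^{1/T}.$$
The lower bound (9) is asymptotic to $(Tp)^{1/T}$ as $p\to0$.

The example also shows that the number of runs must grow with $T$. All $n$ runs can fail only if one fails early, so $p_n\le(np)^{1/n}$. For $p=2^{-T}$, this gives $p_n\le1/8$ whenever $n\le T/4$, whereas $J\ge1/2$ by (9).

**Example 2 (constant hazard).** At every step, the system becomes unsafe with probability $\beta\in(0,1)$. The function $\mathbf 1_U$ is a DSBC with map $\phi(u)=(1-\beta)u+\beta$. Hence $J=p=1-(1-\beta)^T$, and $p_n=p$ for all $n$.

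Pooling nevertheless increases the average number of failures. Letting each run continue until it fails or the budget is spent gives $F=\min(\mathrm{Bin}(nT,\beta),n)$ in law. Thus $\mathbb EF/n\to\min(T\beta,1)>p$. Stochastic dominance in Definition 2 therefore cannot be replaced by a comparison of means.

## VII. Conclusion

Dynamic programming computes the failure rate of one run. The optimal bound of the DP-based barrier certificates is the limiting failure rate, in the sense of stochastic dominance, of many runs that pool their time. The conservatism that no choice of function or parameters can remove is exactly what an adversary gains from pooling.

The lower bounds $p_n\le J$ apply to every template. The matching certificates are Borel functions, possibly taking the value $-\infty$ for reach-avoid, and we have not bounded the polynomial degree needed to approach them. The uniform convergence rate is proved only for safety, and its optimal exponent remains open.
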